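# The Price of Learning a Spatial Field While Covering It

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A team of $N$ robots must cover a convex domain in $\mathbb R^d$ while mapping the unknown density that defines the coverage cost, using noisy measurements taken where the robots stand. We determine how much coverage must be given up for a given map accuracy. Suppose that the density is bounded above and away from zero and is Hölder of order $s\le2$, that $N$ is large, and that the horizon $T$ exceeds an explicit polynomial in $N$ and $1/\varepsilon$. Among policies whose expected average cost is within a factor $1+\varepsilon$ of the optimum for every such density, the minimax $L^1$ error of the map has order $(NT\min\{1,\varepsilon N^{s/d}\})^{-s/(2s+d)}$. A large team can therefore learn at the rate of $N$ full-time surveyors while losing a vanishing fraction of its coverage. The policy that attains this rate explores by shifting the whole formation, and assumes global minimization of an estimated cost. We also treat $L^p$ errors, with matching bounds for every smoothness $s$ when $2+d/s<p<\infty$.**

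## I. INTRODUCTION

Coverage control places robots so that every point of a domain is close to one of them, with more weight on the points that matter more [1]. The weights form a density function, which is seldom known in advance. The team then has two jobs: to cover the domain, and to map the density from its own measurements.

These jobs appear to conflict. Coverage holds each robot at the centroid of its Voronoi cell, whereas mapping needs measurements everywhere. Santos, Madhushani, Benevento and Leonard [2] asked how a team can do both optimally. They let each robot interpolate between its centroid and an informative point, and evaluated the outcome by coverage regret and by the $L^1$ error of the map. Their analysis concerns only the first metric. It leaves open which pairs of values can be attained.

In this work, we answer that question for large teams and sufficiently long horizons. For densities bounded above and away from zero, with smoothness $s\le2$, a relative coverage loss $\varepsilon$ permits a worst-case $L^1$ error of order

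$$\big(NT\min\{1,\varepsilon N^{s/d}\}\big)^{-s/(2s+d)},$$

and no policy does better. The conflict thus disappears, up to constants in the map error, at $\varepsilon=N^{-s/d}$. In the plane with $s=2$, this threshold is $1/N$, the order of the loss caused by removing one robot. The whole team can explore for the price of a single member.

The mechanism is collective motion. When neighboring robots move together, the shapes of their cells barely change, yet the measurement locations sweep the domain. We also prove that independently positioned robots cannot sample a region at a comparable rate without losing a constant fraction of coverage.

The paper proceeds as follows. Related work is reviewed below. Section II states the problem, and Section III studies nearly optimal configurations. Section IV presents the algorithm and its guarantees. Section V proves the lower bounds and the main result, Theorem 3. Section VI concludes.

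### A. Related Work

Several works bound the regret of learning and coverage. The methods in [3], [4] use an additional measurement at the most uncertain point, and [2] spreads exploration over the team. A decentralized variant is simulated in [5]. Wei, McDonald and Srivastava obtain regret $O(T^{2/3}\log^3T)$ on finite graphs, relative to centroidal partitions [6], and treat multiple tasks in [7]. General $\tilde O(T^{2/3})$ bounds hold for globally observable linear partial monitoring [8]. The bound stated in [2] has order $\sqrt T$ up to information-gain and logarithmic factors. It assumes a known Gaussian prior on a finite domain and is not used here. To our knowledge, no earlier work determines the trade-off between regret and map error as a function of team size.

For a single decision maker, trade-offs between regret and inference are known [9], [10]. The closest is that of Ma, Cai and Wei [10], in which confidence intervals for Hölder bandits shrink like the power $-s/(2s+d)$ of the regret. Our result has the same power. Its new content is the dependence on $N$, which comes from the geometry of coverage. The unconstrained estimation rate is classical [11], including under adaptive sampling [12].

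Several of our tools have precedents. Separation and covering properties of exact optimal quantizers appear in [13], and estimates like Lemma 1 appear in [14]. Lemma 2 gives a quantitative version for arbitrary configurations. Random translations are used in dithered quantization [15] and in the floating Wigner crystal [16]. Averaging two opposite deformations is a device from statistical mechanics [17], and the quantization energy of deformed lattices is studied in [18]. The statistical tools are chaining [19] and Assouad's method [20].

## II. COVERAGE AND MAPPING WITH AN UNKNOWN DENSITY FUNCTION

Let $D\subset\mathbb R^d$ be compact and convex, with nonempty interior. For a configuration $\mathbf x\in D^N$, define

$$f_{\mathbf x}(q)=\min_i\|q-x_i\|,\qquad \mathcal H(\mathbf x,\phi)=\int_D f_{\mathbf x}(q)^2\phi(q)\,dq .$$

Let $V_i(\mathbf x)$ be the Voronoi cells in $D$, with ties broken by index. Write $\mathcal H^*_M$ for the minimum cost with $M$ robots and density $\phi$. The instantaneous regret is $r(\mathbf x,\phi)=\mathcal H(\mathbf x,\phi)-\mathcal H_N^*$.

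Fix $s,L>0$ and $0<\phi_{\min}<\phi_{\max}$. The class $\mathcal F$ consists of the functions $\phi:D\to[\phi_{\min},\phi_{\max}]$ with Hölder bound $L$. This means that the derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

At iteration $t$, a *policy* chooses $\mathbf x^{(t)}\in D^N$ using past data and internal randomness. It observes $y_i^{(t)}=\phi(x_i^{(t)})+\epsilon_i^{(t)}$, where the noises are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. After $T$ iterations it returns a map $\hat\phi$. As in [2], cost is charged at the measurement configurations and travel is free.

**Definition 1.** *Fix $p\in[1,\infty)$. The expected regret and the map error are*

$$R^{(T)}(\phi)=\mathbb E\sum_{t=1}^T r(\mathbf x^{(t)},\phi),\qquad \Delta^{(T)}(\phi)=\Big(\mathbb E\int_D|\hat\phi-\phi|^p\Big)^{1/p}.$$

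*A policy is $\varepsilon$-efficient if $R^{(T)}(\phi)\le\varepsilon T\mathcal H_N^*$ for every $\phi\in\mathcal F$. The frontier $\Delta^*(N,T,\varepsilon)$ is the infimum of $\sup_{\mathcal F}\Delta^{(T)}$ over these policies.*

We use the notation

$$h=N^{-1/d},\qquad \bar s=\min\{s,2\},\qquad \alpha=\frac{s}{2s+d},\qquad a=p\alpha .$$

Positive constants $c,C$ may change from line to line and depend only on $D,s,L,\phi_{\min},\phi_{\max},\sigma,p$. Throughout, $N$ exceeds a constant of this kind. The symbol $\asymp$ denotes equality up to such constants.

Let $B(q,t)$ be the closed ball, and let $\rho(q)=\operatorname{dist}(q,\mathbb R^d\setminus D)$. We need two facts about convex bodies.

**(G1)** For $q\in D$ and $t\le\operatorname{diam}D$, the set $D\cap B(q,t)$ contains a ball of radius $ct$.

**(G2)** We have $|\{q\in D:\rho(q)\le t\}|\le Ct$ for all $t>0$, and $|\{t\le\rho\le2t\}|\ge ct$ for small $t$.

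The first follows by shrinking a fixed interior ball toward $q$. The second follows from the coarea formula and the monotonicity of surface area for convex bodies.

## III. GEOMETRY OF NEARLY OPTIMAL CONFIGURATIONS

In this section we show that each crowded robot, and each robot near the boundary, adds a definite amount of regret. Only the bounds $\phi_{\min}\le\phi\le\phi_{\max}$ are used.

**Lemma 1.** *For all $M\ge1$, we have $\mathcal H_M^*\asymp M^{-2/d}$ and $\mathcal H^*_M-\mathcal H^*_{M+1}\asymp M^{-1-2/d}$.*

*Proof.* Covering $D$ by $M$ balls of radius $CM^{-1/d}$ gives $\mathcal H_M^*\le CM^{-2/d}$.

By a volume count, any $M$ robots leave some $q\in D$ at distance at least $t=cM^{-1/d}$. Adding a robot at $q$ lowers the squared distance on $D\cap B(q,t/4)$ by at least $t^2/2$. By (G1), $\mathcal H_M^*-\mathcal H^*_{M+1}\ge cM^{-1-2/d}$. Summing these increments gives the lower bound on $\mathcal H_M^*$.

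Now take an optimal configuration of $M+1$ robots, with nearest-neighbor distances $t_i$. The balls $B(x_i,t_i/2)$ have disjoint interiors, so $\sum_it_i^d\le C$. By Markov's inequality, some robot has $t_i^d\le C/M$, cell volume at most $C/M$, and cell cost at most $CM^{-1-2/d}$. Giving its cell to its nearest neighbor raises the cost by at most $CM^{-1-2/d}$. □

**Lemma 2.** *There are constants $\Lambda\ge1$ and $\delta\in(0,1)$ with the following property. Let $\kappa(\mathbf x)$ count the robots within $\delta h$ of another robot or of $\partial D$. Then every $\mathbf x\in D^N$ satisfies*

$$\int_{D\cap\{f_{\mathbf x}>\Lambda h\}}f_{\mathbf x}^2\,dq+h^{d+2}\kappa(\mathbf x)\le C\,r(\mathbf x,\phi).\tag{1}$$

*Proof.* Write $f=f_{\mathbf x}$, $r=r(\mathbf x,\phi)$ and $\Omega=D\cap\{f>\Lambda h\}$.

*Holes.* Add robots at a maximal $\Lambda h/2$-separated subset of $\Omega$, say $k$ of them, and let $\Gamma$ be the decrease in cost. Distances on $\Omega$ are at least halved, so $\Gamma\ge c\int_\Omega f^2$. Considering the balls of radius $\Lambda h/4$ around the new robots also gives $\Gamma\ge ck(\Lambda h)^{d+2}$, with $c$ independent of $\Lambda$. By Lemma 1,

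$$\mathcal H(\mathbf x,\phi)-\Gamma\ge\mathcal H^*_{N+k}\ge\mathcal H_N^*-Ckh^{d+2}.$$

Fix $\Lambda$ so large that the last term is at most $\Gamma/2$. Then $r\ge\Gamma/2\ge c\int_\Omega f^2$.

*Crowding.* Join two robots if they are within $\delta_1h$ of each other, where $\delta_1<1$. Two-color a spanning forest of the non-isolated robots and delete the larger color class, of size $k$. Each deleted robot has a surviving neighbor. The squared distance therefore grows only on the deleted cells, and by at most $2\delta_1hf+\delta_1^2h^2$.

Outside $\Omega$, those cells have total volume at most $Ckh^d$. On $\Omega$, the growth is at most $3\delta_1f^2$. The cost thus rises by at most $C\delta_1(kh^{d+2}+r)$, and Lemma 1 gives

$$ckh^{d+2}\le\mathcal H^*_{N-k}-\mathcal H_N^*\le r+C\delta_1(kh^{d+2}+r).$$

Fix $\delta_1$ small. The number of non-isolated robots is then at most $2k\le Crh^{-d-2}$.

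*Boundary.* Let Robot $i$ be isolated, with $\rho(x_i)\le\delta h$. Its cell contains $D\cap B(x_i,\delta_1h/2)$, and hence a ball $B(q',ch)$. Let $\zeta$ be the distance to a supporting hyperplane of $D$ at a boundary point nearest to $x_i$. On $D$ this function is affine and nonnegative, with $\zeta(x_i)\le\delta h$ and $\zeta(q')\ge ch$.

The set $(q'+V_i)/2$ occupies a fraction $2^{-d}$ of $V_i$, and $\zeta\ge ch/2$ on it. So the weighted centroid $c_i$ satisfies $\zeta(c_i)\ge c'h$, with $c'$ independent of $\delta$. Choose $\delta=\min\{\delta_1,c'/2\}$. Moving the robot to $c_i$, with the partition fixed, saves

$$\|x_i-c_i\|^2\int_{V_i}\phi\ge ch^{d+2}.$$

These savings add up to at most $r$. □

Let $\mathcal X$ be the compact set of configurations with $f_{\mathbf x}\le\Lambda h$ on $D$ and with all pairwise distances at least $\delta h$. By Lemma 2, every optimal configuration for every $\phi\in\mathcal F$ lies in $\mathcal X$ and stays more than $\delta h$ from $\partial D$.

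## IV. ALGORITHM

### A. Exploration by Collective Sweeps

The team keeps a base configuration $\mathbf z\in\mathcal X$ and explores by shifting it. A rigid shift is expensive at the boundary, so the shift is tapered over a layer of random width.

*1) Sweeps:* Let $\ell_k=2^k\Lambda h$ for $0\le k\le K$, where $K$ is the largest index with $\ell_K\le\operatorname{diam}D$. Set $\chi_0=1$, $D_0=D$ and $D_{K+1}=\emptyset$. For $1\le k\le K$, set

$$\chi_k=\min\{1,\rho/\ell_k\},\qquad D_k=\{\rho\ge2\ell_k\}.$$

The sweep with level $k$ and shift $v\in B(0,\Lambda h)$ is the configuration

$$x_i(k,v)=\Pi_D\big(z_i+\chi_k(z_i)v\big),\tag{2}$$

where $\Pi_D$ is the projection onto $D$. All robots use the same $k$ and $v$.

Levels are drawn with probabilities

$$w_k\propto\min\big\{S^{1/a}\ell_k^{2/(1+a)},\ \ell_k^{1/(1+a)}\big\},\qquad S=\sum_{k=0}^K\ell_k^{(1-a)/(1+a)}.\tag{3}$$

For $q\in D_k\setminus D_{k+1}$, write $w(q)=w_k$. This shell lies in $\{\rho\le4\ell_k\}$, so its volume is at most $C\ell_k$.

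*2) Estimation:* Each iteration is a sweep with probability $\gamma$, and $v$ is uniform on $B(0,\Lambda h)$. During a sweep, Robot $i$ *retains* its measurement if $z_i+v\in V_i(\mathbf z)\cap D_k$. In that case $\chi_k(z_i)=1$, so the robot stands at $z_i+v$.

The cells partition $D$, and $V_i(\mathbf z)\subset B(z_i,\Lambda h)$. Hence the expected number of retained points per unit volume in one iteration is exactly

$$\lambda(q)=\frac{\gamma}{|B(0,\Lambda h)|}\sum_{k:\,q\in D_k}w_k .$$

After $m$ iterations with the same base,

$$Y(g)=\frac1m\sum_{(t,i)\text{ retained}}\frac{y_i^{(t)}g(x_i^{(t)})}{\lambda(x_i^{(t)})}\tag{4}$$

is an unbiased estimate of $\int_Dg\phi$.

To estimate $\phi(q)$, take the bandwidth

$$b=\min\big\{h,\ (m\gamma Nw(q))^{-1/(2s+d)}\big\}.$$

Let $B'\subset D\cap B(q,b)$ be the ball from (G1). Let $G_q$ vanish outside $B'$, and on $B'$ be the polynomial of degree less than $s$ such that $\int G_qP=P(q)$ for all polynomials $P$ of degree less than $s$. Scaling gives $|G_q|\le Cb^{-d}$. We set

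$$\hat\phi(q)=Y(G_q).\tag{5}$$

> **Algorithm 1: Sweep Estimate Coverage (SEC)**
>
> **Input:** $N,D,\phi_{\min},\phi_{\max},s,p$, and $\gamma\in(0,1]$.
>
> 1. Choose any $\mathbf z\in\mathcal X$.
> 2. For each epoch $j=0,1,\dots$, consisting of the iterations $2^j\le t<2^{j+1}$:
>    - At each iteration, independently, perform a random sweep (2) with probability $\gamma$. Otherwise stand at $\mathbf z$.
>    - At the end of the epoch, form (4) from its data. Replace $\mathbf z$ by a minimizer of $Y(f_{\mathbf x}^2)$ over $\mathbf x\in\mathcal X$.
> 3. At time $T$, return (5) from the last completed epoch.

### B. Theoretical Results

We assume that the minimization in step 2 is solved exactly. This plays the role of Assumption (A3) in [2].

**Definition 2.** *The sweep price and the burn-in time are*

$$\pi_N=\begin{cases}h^{\bar s},&a<1,\\ h^s+h^2\log^2N,&a=1,\\ h^{\min\{s,\,1+1/a\}},&a>1,\end{cases}\qquad T_0=\begin{cases}h^{-2s},&p=1\text{ and }s\le2,\\ h^{-2s-2},&\text{otherwise.}\end{cases}$$

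We first record the properties of the weights. Since $\ell_K\asymp1$, we have $S\ge c$, and the normalizing sum in (3) is of order one. Therefore $w_k\ge c\ell_k^{2/(1+a)}\ge ch^2$. Also $w_{k-1}\ge w_k/4$, and

$$\sum_k\ell_kw_k^{-a}\le C\Big(1+\sum_k\ell_k^{1/(1+a)}\Big)\le C,\qquad \sum_k\ell_kw_k^{-1/2}\le C\sum_k\ell_k^{a/(1+a)}\le C.\tag{6}$$

For $a<1$, $a=1$ and $a>1$, the sum $S$ has order $1$, $\log N$ and $h^{(1-a)/(1+a)}$, respectively. Thus

$$h^{\bar s}+h^2\sum_k\frac{w_k}{\ell_k}\le h^{\bar s}+Ch^2S^{1+1/a}\le C\pi_N.\tag{7}$$

The next lemma shows that sweeps are cheap. It requires no optimality or lattice structure of the base.

**Lemma 3.** *For $\mathbf z\in\mathcal X$, $\phi\in\mathcal F$, $\|v\|\le\Lambda h$ and $0\le k\le K$,*

$$\tfrac12\sum_\pm\mathcal H(\mathbf x(k,\pm v),\phi)\le\mathcal H(\mathbf z,\phi)+Ch^2\big(h^{\bar s}+h^2/\ell_k\big).$$

*Proof.* Let $k\ge1$ and $\Phi_\pm(q)=q\pm\chi_k(q)v$. The displacement has Lipschitz constant at most $\theta=\Lambda h/\ell_k\le1/2$ and vanishes outside $D$. So $\Phi_\pm$ is a bi-Lipschitz bijection of $D$, with Jacobian $1\pm J$, where $J=v\cdot\nabla\chi_k$. Assigning $\Phi_\pm(V_i(\mathbf z))$ to Robot $i$ gives

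$$\mathcal H(\mathbf x(k,\pm v),\phi)\le\sum_i\int_{V_i(\mathbf z)}\|e\pm\xi\|^2(1\pm J)\,\phi(\Phi_\pm(q))\,dq,$$

where $e=q-z_i$ and $\xi=(\chi_k(q)-\chi_k(z_i))v$.

Here $\|e\|\le\Lambda h$, $\|\xi\|\le\theta\|e\|$ and $|J|\le\theta$. Both $\xi$ and $J$ vanish on $D_k$. Expand $\|e\pm\xi\|^2(1\pm J)=\|e\|^2\pm A_1+A_2$, where

$$A_1=2e\cdot\xi+J(\|e\|^2+\|\xi\|^2),\qquad A_2=\|\xi\|^2+2J\,e\cdot\xi .$$

Then $|A_j|\le Ch^2\theta^j\mathbf 1_{D\setminus D_k}$ for $j=1,2$.

The Hölder bound gives $\phi(\Phi_\pm(q))=\phi(q)\pm B_1+B_2$, with $|B_1|\le Ch^{\min\{s,1\}}$ and $|B_2|\le Ch^{\bar s}$. In particular $B_1^2\le Ch^{\bar s}$. The average of the two integrands is therefore

$$(\|e\|^2+A_2)(\phi+B_2)+A_1B_1\le\|e\|^2\phi+Ch^2\big(h^{\bar s}+\theta^2\mathbf 1_{D\setminus D_k}\big).$$

Integrating and using $|D\setminus D_k|\le C\ell_k$ proves the claim for $k\ge1$.

For $k=0$, projection does not increase distances to points of $D$, so

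$$\mathcal H(\mathbf x(0,\pm v),\phi)\le\int_{D\mp v}f_{\mathbf z}(q)^2\phi(q\pm v)\,dq .$$

Both domains contain $D'=\{\rho\ge\Lambda h\}$. The remainder has volume at most $Ch$ and satisfies $f_{\mathbf z}\le2\Lambda h$, so it contributes at most $Ch^3$. On $D'$, the average of $\phi(q\pm v)$ is at most $\phi(q)+Ch^{\bar s}$. Since $\ell_0\asymp h$, the claim follows. □

We use two standard inequalities [19, Sec. 2.2], stated with the norm $\|Z\|_\psi=\inf\{u>0:\mathbb Ee^{|Z|/u}\le2\}$.

- *Bernstein.* If $\mathbb E|Z|^j\le j!\,uM^{j-2}$ for all integers $j\ge2$, the centered mean of $m$ independent copies of $Z$ has norm at most $C(\sqrt{u/m}+M/m)$.
- *Chaining.* Let a separable process be indexed by a metric space of diameter at most $2$, with covering numbers $\mathsf N(\tau)$. If $\|X_g-X_{g'}\|_\psi\le u\operatorname{dist}(g,g')$, then $\mathbb E\sup|X_g-X_{g'}|\le Cu\int_0^2\log(1+\mathsf N(\tau))\,d\tau$.

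**Lemma 4.** *Let $\phi\in\mathcal F$. Conditionally on the past, an epoch of length $m$ satisfies*

$$\mathbb E\sup_{\mathbf x\in\mathcal X}\big|Y(f_{\mathbf x}^2)-\mathcal H(\mathbf x,\phi)\big|\le Ch^2(m\gamma)^{-1/2}.\tag{8}$$

*If $m\gamma\ge T_0/4$, it also satisfies $\mathbb E\int_D|\hat\phi-\phi|^p\le C(m\gamma N)^{-a}$.*

*Proof.* Let $|g|\le1$ be supported in $U=D\cap B(q,b)$, where $q\in D$ and $b\le h$. If $q\in D_k\setminus D_{k+1}$, then $U\subset D_{\max\{k-1,0\}}$. Hence $\lambda\ge\lambda_0:=c\gamma Nw(q)$ on $U$.

The points retained in one iteration are $\delta h$-separated, so at most $C$ of them lie in $U$. The contribution $Z$ of one iteration to the sum in (4) thus satisfies $\mathbb E|Z|^j\le j!\,C^jb^d\lambda_0^{1-j}$. Put $X_g=Y(g)-\int g\phi$ and $\nu=m\gamma Nw(q)b^d$. Iterations are conditionally independent, so

$$(\mathbb EX_g^2)^{1/2}\le Cb^d\nu^{-1/2},\qquad \|X_g\|_\psi\le Cb^d(\nu^{-1/2}+\nu^{-1}).\tag{9}$$

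*Cost estimate.* Take a maximal $h$-separated set $\{q_j\}\subset D$, and partition $D$ into pieces $U_j\subset B(q_j,h)$. For $\mathbf x\in\mathcal X$, the restriction of $f_{\mathbf x}^2$ to $U_j$ is the minimum of squared distances to at most $C$ points of $B(q_j,(\Lambda+1)h)$. So the functions $g=(\Lambda h)^{-2}f_{\mathbf x}^2\mathbf 1_{U_j}$ are bounded by one and have sup-norm covering numbers at most $(C/\tau)^C$.

Let $\nu_j=m\gamma w(q_j)$. If $\nu_j\ge1$, then (9) with $b=h$ and chaining give

$$\mathbb E\sup_g|X_g|\le Ch^d\nu_j^{-1/2}.$$

The same holds if $\nu_j<1$, because taking absolute values in (4) gives the bound $Ch^d$. By (G1) and (G2), at most $C\ell_kh^{-d}$ of the points $q_j$ lie in shell $k$. Summing over $j$ and using (6) proves (8).

*Map estimate.* By Taylor's theorem, the bias of $\hat\phi(q)$ is at most $Cb^s$. Suppose that $T_0=h^{-2s-2}$. Then $m\gamma w(q)\ge ch^{-2s}$, so $b\asymp(m\gamma Nw(q))^{-1/(2s+d)}$ and $\nu\asymp b^{-2s}$. By (9),

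$$\mathbb E|\hat\phi(q)-\phi(q)|^p\le C(m\gamma Nw(q))^{-a}.$$

Integrating with (6) gives the claim.

In the remaining case $p=1$ and $T_0=h^{-2s}$. For either value of the bandwidth, the variance bound in (9) gives

$$\mathbb E|\hat\phi(q)-\phi(q)|\le C(m\gamma Nw(q))^{-\alpha}+C(m\gamma w(q))^{-1/2}.$$

Integrate using (6), and note that $(m\gamma)^{-1/2}\le C(m\gamma N)^{-\alpha}$ when $m\gamma\ge h^{-2s}/4$. □

We can now state the guarantee for the algorithm.

**Theorem 1.** *For all $s>0$, $p\in[1,\infty)$, $\gamma\in(0,1]$, $T\ge1$ and $\phi\in\mathcal F$, SEC satisfies*

$$R^{(T)}(\phi)\le C\mathcal H_N^*\big(\gamma\pi_NT+\sqrt{T/\gamma}\big).\tag{10}$$

*If $\gamma T\ge T_0$, it also satisfies $\Delta^{(T)}(\phi)\le C(\gamma NT)^{-\alpha}$.*

*Proof.* The shift has a symmetric distribution. By Lemma 3 and (7), the expected cost of an iteration exceeds that of its base by at most $C\gamma h^2\pi_N$.

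The first base has regret at most $Ch^2$. Since $\mathcal X$ contains an optimal configuration, each later base has regret at most twice the supremum in (8) for the preceding epoch. The bases therefore contribute at most

$$Ch^2\sum_{2^j\le T}2^j(\gamma2^j)^{-1/2}\le Ch^2\sqrt{T/\gamma}.$$

Lemma 1 gives $\mathcal H_N^*\asymp h^2$, which proves (10). The last completed epoch has length at least $T/4$, so Lemma 4 bounds the map error. □

**Remark 1.** *If only coverage matters, take $\gamma=\min\{1,(\pi_N^2T)^{-1/3}\}$. The regret is then at most $CN^{-2/d}(\pi_N^{1/3}T^{2/3}+\sqrt T)$, against the global optimum and without a prior.*

**Remark 2.** *Given the base, a sweep needs only a shared clock and random seed, and no robot strays farther than $\Lambda h$ from its base point. If step 2 returns a point of $\mathcal X$ within $e_0$ of the minimum, (10) increases by at most $e_0T$ and the map guarantee is unchanged.*

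## V. LOWER BOUNDS AND THE OPTIMAL TRADE-OFF

Two obstacles limit every policy. Small ripples in the density can hold the robots in place, and measurements near the boundary are costly for every density.

### A. Limits on Arbitrary Policies

Fix a smooth nonzero function $g$ supported in the open unit ball, with $|g|\le1$, whose integral against every affine function is zero. Let $\phi_0$ have Hölder bound $L/2$ and take values in the middle half of $[\phi_{\min},\phi_{\max}]$. A *test field on $G\subset D$* has the form

$$\phi_\omega(q)=\phi_0(q)+\eta b^s\sum_{j=1}^M\omega_j\,g\Big(\frac{q-q_j}{b}\Big),\qquad\omega\in\{\pm1\}^M,$$

where $b\le h$ and the balls $B(q_j,b)\subset G$ have disjoint interiors. For a small constant $\eta\le\sigma/2$, all test fields belong to $\mathcal F$.

**Lemma 5.** *Let $c_1\le1$ be a positive constant and let $A>0$. Suppose that $G$ contains at least $c_1Ab^{-d}$ such balls for every $b\le c_1h$. Suppose also that, under every test field, a policy takes at most $n$ measurements in $G$ in expectation, where $n\ge Ah^{-2s-d}$. Then*

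$$\sup_{\mathcal F}\Delta^{(T)}\ge c\,\big(nA^{-1-1/a}\big)^{-\alpha}.$$

*Proof.* Take $b=c_1(A/n)^{1/(2s+d)}\le c_1h$ and $M\ge c_1Ab^{-d}$ balls. Then $nb^{2s}\le M$.

Let $n_j$ count the measurements in ball $j$. By the chain rule, the relative entropy between the data laws for $\omega$ and for $\omega$ with sign $j$ flipped is at most $2\eta^2b^{2s}\mathbb E_\omega n_j/\sigma^2$. Its average over $\omega$ and $j$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is also at most $1/2$.

On ball $j$, the two fields are at $L^p$ distance $2u$, where $u=\eta b^{s+d/p}\|g\|_p$. Any map is at distance at least $u$ from one of them. The two expected $p$th-power losses on that ball thus sum to at least $u^p(1-\mathrm{TV})$. Summing over $j$ and averaging over $\omega$ gives

$$\sup_{\mathcal F}(\Delta^{(T)})^p\ge Mu^p/4\ge cA(A/n)^a.\qquad\square$$

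The next construction adapts the density to an optimal configuration, so it needs no knowledge of that configuration's structure. Put $s'=s$ if $d\ge2$, and $s'=\bar s$ if $d=1$.

**Lemma 6.** *There are a field $\phi_0$, a constant $\eta>0$, and a set $G$ satisfying the packing condition of Lemma 5 with $A=1$, such that every test field and every $\mathbf x\in D^N$ satisfy*

$$r(\mathbf x,\phi_\omega)\ge c\,h^{d+2+s'}\,\#\{i:x_i\in G\}.$$

*Proof.* Let $\mathbf z$ be optimal for the constant density $\bar\phi=(\phi_{\min}+\phi_{\max})/2$, and put $t=\delta h/30$. By Lemma 2, the balls $B(z_i,14t)$ are disjoint and lie in their respective cells. Call $B(z_i,4t)$ *home $i$*. Let $G$ be the union of the $N$ annuli $B(z_i,5t)\setminus B(z_i,4t)$. It satisfies the packing condition.

Given $\mathbf x$, let $Z$ count the empty homes, $Z'$ the homes with several robots, and $O$ the robots outside all homes. Counting robots gives $N\ge(N-Z)+Z'+O$, so $Z\ge Z'+O$. Put

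$$u_i=f_{\mathbf x}(z_i),\qquad \Xi=\sum_{\text{home }i\text{ empty}}u_i^2\ \ge16t^2Z .$$

We first choose $\phi_0$ so that, for every $\mathbf x$,

$$\mathcal H(\mathbf x,\phi_0)-\mathcal H(\mathbf z,\phi_0)\ge ch^{d+s'}\,\Xi .\tag{11}$$

*Case $s'=s$.* Let $g_0\ge0$ be a nonzero smooth radial function supported in the open unit ball. Put $\zeta_i(q)=\beta h^sg_0((q-z_i)/t)$ and $\phi_0=\bar\phi+\sum_i\zeta_i$. This field is admissible for a small constant $\beta$. Each $\zeta_i$ has the same mass $\mu\asymp h^{d+s}$, and $\mathcal H(\mathbf z,\zeta_i)\le\mu t^2$. Consider $P_i=\mathcal H(\mathbf x,\zeta_i)-\mathcal H(\mathbf z,\zeta_i)$.

- If home $i$ is empty, then $P_i\ge\mu((u_i-t)^2-t^2)\ge\mu u_i^2/2$.
- If it has one robot and $u_i\le2t$, that robot is nearest throughout the support of $\zeta_i$. Since $z_i$ is the centroid of $\zeta_i$, we get $P_i\ge0$.
- If it has one robot and $u_i>2t$, then $f_{\mathbf x}\ge t$ on that support, so again $P_i\ge0$.
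- If it has several robots, then $P_i\ge-\mu t^2$.

Hence $\sum_iP_i\ge\mu\Xi/2-\mu t^2Z\ge\mu\Xi/4$. Since $\mathbf z$ is optimal for $\bar\phi$, this proves (11).

*Case $d=1$, $s>2$.* Take $\phi_0=\bar\phi$, rescale $D$ to $[0,1]$, and order the robots. Put $e_0=2x_1$, $e_N=2(1-x_N)$, and $e_j=x_{j+1}-x_j$ otherwise. Let $\sum'$ give weight $1/2$ to the two end terms. Then $\sum'(e_j-h)=0$ and $\mathcal H=\frac{\bar\phi}{12}\sum'e_j^3$. The identity

$$e^3-h^3-3h^2(e-h)=(e-h)^2(e+2h)$$

shows that $z_i=(i-\frac12)h$ and $r(\mathbf x,\bar\phi)\ge ch\sum'(e_j-h)^2$. By Cauchy–Schwarz, $(x_i-z_i)^2\le N\sum'(e_j-h)^2$ for each $i$. Thus $r(\mathbf x,\bar\phi)\ge ch^3\sum_i(x_i-z_i)^2\ge ch^3\Xi$, which is (11).

*Test fields.* Suppose that $B(z_i,14t)$ contains exactly one robot, and that this robot is in home $i$. It is then nearest throughout annulus $i$. So $f_{\mathbf x}^2-f_{\mathbf z}^2$ is affine there, and its integral against $\phi_\omega-\phi_0$ over that annulus vanishes.

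The remaining indices are the empty homes and at most $Z'+O\le Z$ others, for which $u_i\le4t$. On annulus $i$ we have $|f_{\mathbf x}^2-f_{\mathbf z}^2|\le(u_i+5t)^2$. Therefore

$$\Big|\int_D(f_{\mathbf x}^2-f_{\mathbf z}^2)(\phi_\omega-\phi_0)\Big|\le C\eta h^{d+s}\,\Xi .$$

For small $\eta$, this is at most half the right side of (11). It follows that

$$r(\mathbf x,\phi_\omega)\ge\mathcal H(\mathbf x,\phi_\omega)-\mathcal H(\mathbf z,\phi_\omega)\ge ch^{d+s'}\Xi\ge ch^{d+2+s'}O.$$

Every robot in $G$ is counted by $O$. □

**Theorem 2.** *Let $s>0$, $p\in[1,\infty)$ and $\underline\pi_N=h^{\min\{s',\,1+1/a\}}$. If $T\min\{1,\varepsilon/\pi_N\}\ge T_0$, every $\varepsilon$-efficient policy satisfies*

$$\sup_{\mathcal F}\Delta^{(T)}\ge c\big(NT\min\{1,\varepsilon/\underline\pi_N\}\big)^{-\alpha}.$$

*Proof.* The regret is at most $C\varepsilon Th^2$ on $\mathcal F$. We apply Lemma 5 three times.

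1. Take $\phi_0=\bar\phi$, $G=D$, $A=1$ and $n=NT$. This gives the bound $c(NT)^{-\alpha}$, which holds for any policy.
2. Take $\phi_0$ and $G$ from Lemma 6, with $A=1$. That lemma allows $n=C\varepsilon NTh^{-s'}$, giving $c(\varepsilon NTh^{-s'})^{-\alpha}$.
3. Take $\phi_0=\bar\phi$, $G=D\cap\{\rho\le\delta h\}$ and $A=h$. By (G2), a maximal $2b$-separated subset of $\{\delta h/4\le\rho\le\delta h/2\}$ supplies the balls. Lemma 2 allows $n=C\varepsilon NT$, giving $c(\varepsilon NTh^{-1-1/a})^{-\alpha}$.

In each case $n\ge Ah^{-2s-d}$. For the first two, use $T\ge T_0\ge h^{-2s}$ and $\varepsilon T\ge\pi_NT_0\ge h^{s'-2s}$. The third is needed only if $1+1/a<s'$. Then $T_0=h^{-2s-2}$, and $\pi_N\ge h^2$ gives $\varepsilon T\ge h^{-2s}$. The largest of the bounds is the claim. □

We now state the main result.

**Theorem 3.** *Let $p\in[1,\infty)$, and suppose that one of the following holds:*

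1. *$s<2$;*
2. *$p>2+d/s$, with any $s>0$;*
3. *$p<2+d/s$, and either $s=2$ or $d=1$.*

*Then, for all sufficiently large $N$, all $\varepsilon\in(0,1]$, and all $T$ with $T\min\{1,\varepsilon/\pi_N\}\ge C\max\{T_0,\varepsilon^{-2}\}$,*

$$\Delta^*(N,T,\varepsilon)\asymp\big(NT\min\{1,\varepsilon/\pi_N\}\big)^{-s/(2s+d)}.$$

*In particular, this holds with $\pi_N=N^{-s/d}$ when $p=1$ and $s\le2$.*

*Proof.* Let $C_1\ge1$ be the constant in (10), and run SEC with $\gamma=\min\{1,\varepsilon/\pi_N\}/(2C_1)$. The condition on $T$ gives $\gamma T\ge\max\{T_0,4C_1^2\varepsilon^{-2}\}$. By Theorem 1, SEC is $\varepsilon$-efficient and attains the stated error.

The conditions $a>1$ and $a<1$ are equivalent to $p>2+d/s$ and $p<2+d/s$. In each listed case $\underline\pi_N\asymp\pi_N$, so Theorem 2 gives the matching lower bound. □

**Remark 3.** *Take $d=s=2$, $p=1$ and $T\ge CN^2$. A relative loss of $1/N$ yields map error of order $(NT)^{-1/3}$, which is optimal even for a team that ignores coverage. By Lemma 1, withdrawing one robot from coverage to serve as an explorer, as in [3], already costs the same order.*

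### B. The Need for Coordination

Fix a closed cube $Q$ in the interior of $D$. In this subsection constants may depend on $Q$. A random configuration *samples $Q$ at rate $\theta$* if $\sum_i\mathbb P(x_i\in E)\ge\theta N|E|$ for every Borel set $E\subset Q$.

Sweep an optimal configuration at the largest level $k$ with $Q\subset D_k$. This samples $Q$ at a constant rate, and by Lemma 3 its expected regret is at most $Ch^{\bar s}\mathcal H_N^*$. Independent motion cannot achieve this, even when the density is known.

**Proposition 1.** *Let $\phi\in\mathcal F$ and $\theta\in(0,1]$. If $x_1,\dots,x_N$ are independent and sample $Q$ at rate $\theta$, then $\mathbb E\,r(\mathbf x,\phi)\ge c\theta^3\mathcal H_N^*$, provided $N$ is large enough in terms of $\theta$ and $Q$.*

*Proof.* Consider a grid of disjoint cubes of side $\delta h/(2\sqrt d)$ in $Q$. Each has expected occupancy at least $\mu=\theta(\delta/(2\sqrt d))^d$. Form at least $c\mu N$ disjoint rows of $\lceil2/\mu\rceil$ consecutive cubes.

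In each row, we find a set $U$, made of one cube or two adjacent cubes, and two disjoint groups of robots, each with expected occupancy at least $\mu/4$ in $U$. If some cube is occupied by each robot with probability at most $\mu/2$, split the robots greedily for that cube. Otherwise choose, for every cube, a robot that occupies it with probability above $\mu/2$. The same robot cannot be chosen throughout the row, so two adjacent cubes have different choices.

By independence, both groups meet $U$ with probability at least $(1-e^{-\mu/4})^2\ge c\mu^2$. Since $U$ has diameter at most $\delta h$, summing over the rows gives $\mathbb E\kappa(\mathbf x)\ge c\mu^3N$. Now apply (1) and Lemma 1. □

## VI. CONCLUSIONS

In the ranges of Theorem 3, we determined the optimal trade-off between covering an unknown field and mapping it, up to constants independent of $N$, $T$ and $\varepsilon$. A large team can attain the unconstrained mapping rate at a vanishing relative cost by exploring collectively. Independent sampling of a region at a comparable rate costs a constant fraction of coverage.

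Our bounds do not match in two cases. For $d\ge2$, $s>2$ and $p<2+d/s$, the price of full-rate learning lies between $h^{\min\{s,1+1/a\}}$ and $h^2$. For $s\ge2$ and $p=2+d/s$, the bounds on the price differ by a factor $\log^2N$. The frontier for shorter horizons, and an efficient decentralized computation of the base configuration, also remain open.
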